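# Constant-Distortion Tree Embeddings for Clients with a Common Reliability Requirement

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the facilities of a finite metric space fail according to a given, arbitrarily correlated law under which at least one survives. We prove that the metric has a random dominating tree in which the expected distance from every point to its nearest surviving facility grows by at most an absolute constant factor. The same holds for any monotone requirement shared by all clients, such as reaching $r$ live facilities or a live quorum.

If only the client weights are given, we compute in polynomial time one distribution over dominating trees that preserves, for each common requirement, the total service cost within a constant factor in expectation. Earlier embeddings give the factor $O(\log n)$ for $n$ clients, counted with multiplicity. General trees are essential: for dominating ultrametrics we show that the optimal factor is $\Theta(\log\log n)$.

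As by-products, we obtain a linear-space failover structure with constant expected overhead against oblivious failures, and a constant-factor algorithm for budgeted allocation under correlated failures when $r$ and the number of hidden failure states are fixed.

**Keywords:** Reliable Resource Allocation, Tree Embeddings, Correlated Failures, Approximation Algorithms.

## 1 Introduction

When the working facilities of a network are known, a shortest-path forest serves every client optimally. When facilities may fail, a client also needs short routes to its fallback facilities, and the routes wanted by different clients close many cycles.

The Reliable Resource Allocation (RRA) problem of (Liao & Shen 2012) models this situation. It gives each site its own reliability, and it is analyzed for clients with a common reliability requirement. That paper ends by asking how reliability can be carried over to other classical problems. We take up this question for tree embeddings.

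A weighted tree $T$ *dominates* a finite metric $(X,d)$ if its nodes include $X$ and $d_T(x,y)\ge d(x,y)$ for all $x,y\in X$. Let $S\subseteq X$ be the random nonempty set of live facilities. We seek a random dominating tree, chosen independently of $S$, such that

$$\forall x\in X:\quad \mathbb E_T\,\mathbb E_S\, d_T(x,S)\ \le\ \gamma\cdot \mathbb E_S\, d(x,S). \tag{1}$$

Preserving all pairwise distances forces a logarithmic loss. We show that (1) needs only a constant.

**Related Work:** Bartal (Bartal 1996) studied probabilistic embeddings into dominating trees and gave the lower bound $\Omega(\log|X|)$ on their pairwise distortion. Fakcharoenphol et al. (Fakcharoenphol et al. 2004) matched it using ultrametrics, and the same bound was recently reported for spanning trees (Hajiaghayi 2026). Taking the $n$ clients as terminals gives $O(\log n)$ (Elkin et al. 2017). To our knowledge, these are the best earlier bounds for (1) and for preserving the connection cost of every facility set. Early $k$-median algorithms were built on such embeddings (Charikar et al. 1998a). Constant bounds are known for the average distortion over all pairs (Abraham et al. 2007) and for the sum of all distances (Kao et al. 2013). Neither controls distances to large sets.

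Without random failures, constant approximation ratios are known for fault-tolerant facility location (Swamy & Shmoys 2008), $k$-median (Hajiaghayi et al. 2014) and knapsack median (Deng 2022). Expected failover cost is the objective of (Snyder & Daskin 2005, Cui et al. 2010). The published constant ratios that we know for it assume independent failures of equal probability (Shen et al. 2011, Byrka et al. 2018).

**Our Contributions:** Theorem 1 proves (1) with an absolute constant, for every metric and every failure law. More generally, it covers every monotone requirement shared by the clients.

Theorem 2 needs no knowledge of the requirement. From the client weights $w_j$ alone, it computes a distribution over dominating trees with

$$\mathbb E_T\sum_j w_j\,d_T(j,S)\ \le\ O(1)\cdot\sum_j w_j\,d(j,S)$$

for every nonempty $S$, and likewise for every other common requirement. The clients keep their positions and weights, and no distance contracts. Theorem 3 shows that the best factor for dominating ultrametrics is $\Theta(\log\log n)$. Thus trees and ultrametrics, which have the same worst-case pairwise distortion, are separated here. Our constants are large, and we have not optimized them.

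The construction grades balls by reliability instead of diameter. Each selected ball points to a nearby, more reliable ball, possibly of the same size. The resulting chains are cut when they leave a larger selected ball. A random boundary at scale $R$ cuts an edge of length $e$ with probability about $e/R$, so paying $R$ for each cut would lose a constant at every scale. We instead redirect a cut edge to the *smallest* selected ball around it, which makes the sum over scales geometric.

Several ingredients are borrowed. The greedy selection of balls follows the clustering of (Shmoys et al. 1997), and nested families of balls appear in (Hajiaghayi et al. 2014). Random radii are standard (Bartal 1996, Calinescu et al. 2004). Our shortcuts are a randomized form of those in shallow-light trees (Khuller et al. 1995). The passage from Theorem 1 to Theorem 2 uses LP duality as in (Charikar et al. 1998b).

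## 2 The Reliable Embedding Problem

Let $(X,d)$ have $N\ge2$ points and diameter $\Delta$, and let $B(x,t)$ denote a closed ball. Each location $j$ in a nonempty set $\mathcal C\subseteq X$ holds a positive integer number $w_j$ of clients, and $n=\sum_j w_j$. In statements about running time, all input numbers are rationals written in binary.

**Definition 1.** *A requirement is a function $h:2^X\to\mathbb R_{\ge0}$ with $h(X)=0$ and $h(A)\ge h(A')$ whenever $A\subseteq A'$. The service cost of a point and the total service cost are*

$$c_d(x,h)=\int_0^\infty h(B(x,t))\,dt,\qquad \mathrm{cost}_d(h)=\sum_{j\in\mathcal C}w_j\,c_d(j,h).$$

The value $h(A)$ is the shortfall of a client that may use only the sites in $A$. Here are four examples, in each of which we assume $h(X)=0$.

- For $h_S(A)=\mathbf 1[A\cap S=\emptyset]$, the cost is $d(x,S)$. For $h(A)=\Pr[A\cap S=\emptyset]$, it is $\mathbb E\,d(x,S)$.
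- If site $i$ holds $y_i$ facilities, then $h(A)=(r-\sum_{i\in A}y_i)^+$ gives the sum of the distances to the $r$ nearest facilities.
- If $h(A)$ is the probability that the live sites of $A$ contain no quorum, the cost is the expected radius needed to reach a live quorum.
- With reliabilities $p_i$, the function $h(A)=(r-\sum_{i\in A}p_iy_i)^+$ gives the cost of collecting reliability $r$ when each unit pays for its distance. RRA itself charges whole connections, and we make no claim about that objective for unequal $p_i$.

When $X$ itself may fall short, one can truncate distances at a penalty $P>0$ and add an emergency point, at distance $P$ from all others, that meets the requirement alone.

For a dominating tree $T$ we define $B_T$, $c_T$ and $\mathrm{cost}_T$ from the metric $d_T$ on $X$. Since $B_T(x,t)\subseteq B(x,t)$, we always have $c_T(x,h)\ge c_d(x,h)$. The problem is to reverse this inequality in expectation, up to a constant.

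### 2.1 The Algorithm

A *radius system* is a sequence $0=\rho_0\le\rho_1\le\dots\le\rho_L$ of 1-Lipschitz functions on $X$, with $L\ge1$. Later, $\rho_\ell(x)$ will be a radius at which $x$ attains the $\ell$-th level of reliability.

Every node $u$ other than the root has a center in $X$, a level $\ell(u)$ and a radius $\rho(u)$. We write $B(u)$ for the ball with this center and radius. The metric $d$ and the functions $\rho_\ell$ are applied to nodes through their centers. Nodes of level 0 are *terminals* and represent the points of $X$. The others are *hubs*.

Given $\lambda\in[1,2]$, a hub $v$, and a node $u\ne v$ with $\rho(u)\le\rho(v)$, we say that

- $v$ *guards* $u$ if $d(u,v)\le3\rho(v)$;
- $v$ *captures* $u$ if $d(u,v)\le\lambda\rho(v)+4\rho(u)$.

Let $g(u)$ be the hub of smallest radius guarding $u$. Let the *owner* $o(u)$ be the hub of smallest radius capturing $u$. Either may be undefined. An edge from $u$ to a parent $y$ has length

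$$\mathrm{len}(u,y)=d(u,y)+\rho(y)+4\rho(u).$$

For a map $f$ on nodes, the *$f$-path* of $u$ is $u,f(u),f(f(u)),\dots$, continued as long as it is defined.

---

**Algorithm 1** Tree Construction

**Input:** $(X,d)$, $\mathcal C$ and a radius system.

**Output:** a rooted tree $T$.

**Initialization:** Draw $\lambda\in[1,2]$ and $\theta\in[0,1)$ uniformly and independently. Create a terminal of radius 0 at every point of $X$.

- **Step 1 (hubs).** For $j\in\mathcal C$ and $1\le\ell\le L$, form a candidate with center $j$, level $\ell$ and radius $\rho_\ell(j)$. Scan the candidates by decreasing level, and within a level by increasing radius. Keep a candidate $u$ as a hub unless an earlier hub $y$ has $d(u,y)+\rho(y)\le28\rho(u)$. Hence for all such $j,\ell$ there is a hub $y$ with
$$\ell(y)\ge\ell,\qquad d(j,y)+\rho(y)\le28\rho_\ell(j). \tag{2}$$

- **Step 2 (default parents).** For each node $u$ with $\ell(u)<L$ and center $j\in\mathcal C$, fix a hub $a(u)$ satisfying (2) for $\ell=\ell(u)+1$. For a terminal outside $\mathcal C$, let $a(u)$ be any hub.

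- **Step 3 (confinement).** For each $u$ with $\ell(u)<L$, set $q(u)=g(u)$ if some hub $v\ne a(u)$ captures $u$ but not $a(u)$. Otherwise set $q(u)=a(u)$.

- **Step 4 (shortcuts).** Suppose that $u$ has an owner $v$ with $\rho(v)>0$. Let $\sigma(u)$ be the sum of $\mathrm{len}(y,q(y))$ over the nodes $y$ on the $q$-path of $u$ that are owned by $v$. If the interval $\big(\sigma(u)-\mathrm{len}(u,q(u)),\,\sigma(u)\big]$ meets $\rho(v)(\theta+\mathbb Z)$, set $p(u)=v$. For all other nodes below level $L$, set $p(u)=q(u)$.

- **Step 5 (edges).** Join each node $u$ below level $L$ to $p(u)$ by an edge of length $\mathrm{len}(u,p(u))$. Join the hubs of level $L$ to a new root by edges of length $\Delta$.

---

**Remark 1.** *Steps 1 and 2 are deterministic. Captures, owners and $q$ depend only on $\lambda$.*

**Lemma 1.** *The nodes have the following properties.*

*(a) If $v$ is a hub, $u\ne v$, $\rho(u)\le\rho(v)$ and $d(u,v)\le6\rho(v)$, then $\ell(u)<\ell(v)$ and $\rho(u)\le\rho(v)/4$. The last inequality is strict if $u$ is a hub.*

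*(b) A hub that captures $u$ also guards it. The guards of $u$ have distinct radii, and each guard $v$ satisfies $\mathrm{len}(u,v)\le5\rho(v)$.*

*(c) If $v$ captures $u$, and $y\neq v$ is a guard of $u$ with $\rho(y)\le\rho(v)$, then $v$ captures $y$.*

*Proof.* (a) This is immediate if $u$ is a terminal, so let $u$ be a hub. Since $d(u,v)+\rho(u)\le7\rho(v)$, the hub $v$ would have been discarded had $u$ been scanned first. So $v$ came first. As $u$ was kept,
$$28\rho(u)<d(u,v)+\rho(v)\le7\rho(v).$$
A later candidate with a smaller radius has a smaller level.

(b) If $v$ captures $u$, then $d(u,v)\le6\rho(v)$. Part (a) gives $4\rho(u)\le\rho(v)$, so in fact $d(u,v)\le3\rho(v)$. Two guards of $u$ are within six times the larger of their radii, so (a) separates these radii. Finally, (a) gives $\mathrm{len}(u,v)\le3\rho(v)+\rho(v)+\rho(v)$ for each guard $v$.

(c) Since $4\rho(u)\le\rho(y)$ by (a),
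$$d(y,v)\le3\rho(y)+\lambda\rho(v)+4\rho(u)\le\lambda\rho(v)+4\rho(y).\qquad\square$$

**Lemma 2.** *Let $f$ be any of $q,o,p$. Levels increase strictly along $f$-paths. If $v$ captures $u$, then the $f$-path of $u$ reaches $v$, and $v$ captures every earlier node of this path. Moreover, $T$ is a dominating tree, and its distribution can be listed in time polynomial in the input of Algorithm 1.*

*Proof.* Each $f(u)$ is either $a(u)$ or a guard of $u$, so it has a higher level than $u$.

Suppose that $v$ captures $u$. Then $\ell(u)<L$ and $f(u)$ is defined. If $f(u)$ is $g(u)$ or $o(u)$, it is a guard of radius at most $\rho(v)$. By Lemma 1(c), it equals $v$ or is captured by $v$. In the remaining case Step 3 retained $a(u)$, and the same conclusion holds by the rule of that step. Levels are bounded, so the path must reach $v$.

It follows that $T$ is a tree. Center the root anywhere. Each edge is then at least as long as the distance between the centers of its ends, so $T$ dominates $d$.

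The capture relation changes at polynomially many rational values of $\lambda$. For each such relation, Step 4 changes at polynomially many rational values of $\theta$. We can therefore list all outcomes with their probabilities. $\square$

**Lemma 3.** *If $v$ captures $u$, then $d_T(u,v)\le18\rho(v)$.*

*Proof.* If $\rho(v)=0$, then by Lemma 1(a) the hub $v$ captures only the terminal at its center. Lemma 2 gives $p(u)=v$, and this edge has length 0. For $\rho(v)>0$ we use induction on $\ell(v)$.

Let $y$ be any node captured by $v$. Write its $o$-path up to $v$ as $y=y_0,y_1,\dots,y_m,v$, and put $y^*=y_m$. For $1\le i\le m$, the hub $y_i$ is captured by $v$, so it has a smaller level and a smaller radius than $v$. By Lemma 2, both the $p$-path and the $q$-path lead from $y_{i-1}$ to $y_i$ through nodes captured by $y_i$. None of these captured nodes is owned by $v$. Thus $y^*$ is the first node owned by $v$ on both paths of $y$.

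Radii grow by a factor of at least 4 along an $o$-path. The induction hypothesis therefore gives

$$d_T(y,y^*)\le18\sum_{i=1}^m\rho(y_i)\le24\rho(y^*). \tag{3}$$

The nodes owned by $v$ on the $p$-path of $u$ are $u_0=u^*$, $u_1=p(u_0)^*$, and so on, up to a node $u_k$ with $p(u_k)=v$. For $i<k$, no shortcut was made at $u_i$. Hence $p(u_i)=q(u_i)$ and
$$\sigma(u_{i+1})=\sigma(u_i)-\mathrm{len}(u_i,p(u_i)).$$
The intervals tested at $u_0,\dots,u_{k-1}$ are thus consecutive, and they all miss $\rho(v)(\theta+\mathbb Z)$. Therefore
$$4\sum_{i<k}\rho(u_i)\le\sum_{i<k}\mathrm{len}(u_i,p(u_i))\le\rho(v).$$
Also $\rho(u_k)\le\rho(v)/4$ and $\mathrm{len}(u_k,v)\le5\rho(v)$. Together with (3), these bounds give
$$d_T(u,v)\le24\sum_{i\le k}\rho(u_i)+\rho(v)+5\rho(v)\le18\rho(v).\qquad\square$$

### 2.2 The Distortion Analysis

We first bound the service cost in $T$ by a linear expression that is valid for all requirements.

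For a node $u$, let $A(u)$ be the set of points whose $o$-path contains $u$. These sets form a laminar family, because $o$ defines a forest. A hub $u$ captures all terminals in $B(u)$, so Lemma 2 gives $B(u)\subseteq A(u)$. For a terminal, the two sets coincide.

For $j\in\mathcal C$, let $u_0,\dots,u_m$ be the $p$-path of $j$, so that $\ell(u_m)=L$. Put $e_s=\mathrm{len}(u_s,u_{s+1})$ and define

$$\Psi_T(j,h)=25\sum_{s<m}e_s\,h(A(u_s))+\mathrm{diam}(T)\,h(A(u_m)).$$

Let $\overline\Psi_T(j,h)$ be the same expression with $B(\cdot)$ in place of $A(\cdot)$.

**Lemma 4.** *For every requirement $h$ and every $j\in\mathcal C$, we have $c_T(j,h)\le\Psi_T(j,h)\le\overline\Psi_T(j,h)$.*

*Proof.* Summing Lemma 3 along an $o$-path shows that every point of $A(u)$ is within tree distance $24\rho(u)$ of $u$. Put $t_s=25\sum_{i<s}e_i$. Since $\rho(u_0)=0$ and $\rho(u_s)\le e_{s-1}$ for $s\ge1$, we get $A(u_s)\subseteq B_T(j,t_s)$.

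Hence $h(B_T(j,t))\le h(A(u_s))$ for $t\ge t_s$, and $h(B_T(j,t))=0$ for $t\ge\mathrm{diam}(T)$. Integration proves the first inequality. The second follows from $B(u)\subseteq A(u)$. $\square$

Fix $j\in\mathcal C$. To measure how far its path can drift, define
$$D_0=0,\qquad D_\ell=113D_{\ell-1}+112\rho_\ell(j).$$

**Lemma 5.** *Every node $u$ on the $q$-path of $j$ satisfies $d(j,u)+\rho(u)\le D_{\ell(u)}$. If $\ell(u)<L$, then also $d(j,a(u))+\rho(a(u))\le D_{\ell(u)+1}$.*

*Proof.* All nodes on this path are centered in $\mathcal C$. We claim that $y=q(u)$ satisfies

$$d(u,y)+\rho(y)\le112\rho_{\ell(y)}(u). \tag{4}$$

For $y=a(u)$ this follows from (2), so suppose that $y=g(u)$. By (2), there is a hub $y'$ with $\ell(y')\ge\ell(y)$ and $d(u,y')+\rho(y')\le28\rho_{\ell(y)}(u)$. If $\rho(y)>28\rho_{\ell(y)}(u)$, then $\rho(y')<\rho(y)$ and $d(y',y)\le4\rho(y)$. Lemma 1(a) would then give $\ell(y')<\ell(y)$, a contradiction. So $d(u,y)+\rho(y)\le4\rho(y)\le112\rho_{\ell(y)}(u)$, proving (4).

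By (4), the Lipschitz property and induction along the path,
$$d(j,y)+\rho(y)\le113\,d(j,u)+112\rho_{\ell(y)}(j)\le D_{\ell(y)}.$$
Similarly, (2) gives
$$d(j,a(u))+\rho(a(u))\le29\,d(j,u)+28\rho_{\ell(u)+1}(j)\le D_{\ell(u)+1}.\qquad\square$$

A redirected edge may skip many levels, so Lemma 5 alone does not bound its length well enough. The next lemma is where the loss over scales is avoided.

**Lemma 6.** *For $0\le\ell<L$, let $Y_\ell$ be the length of the edge leaving the level-$\ell$ node on the $p$-path of $j$, or 0 if there is no such node. Then $\mathbb E\,Y_\ell\le360D_{\ell+1}$.*

*Proof.* Write $D=D_{\ell+1}$. Let $u$ be the level-$\ell$ node on the $q$-path of $j$, and let $Y'=\mathrm{len}(u,q(u))$. Put $Y'=0$ if there is no such node. Both $u$ and $Y'$ depend only on $\lambda$.

By Lemma 2, an owner lies on the $q$-path of each node it owns. So the $p$-path of $j$ is a subsequence of its $q$-path. Given $\lambda$, a shortcut at $u$, if one is possible, has probability at most $Y'/\rho(o(u))$ and length at most $5\rho(o(u))$. Hence $\mathbb E\,Y_\ell\le6\,\mathbb E\,Y'$. It remains to show that $\mathbb E\,Y'\le60D$.

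If $q(u)=a(u)$, Lemma 5 gives $Y'\le5D$. Otherwise $q(u)=g(u)$, and some hub $v\ne a(u)$ captures $u$ but not $a(u)$. If $\rho(v)\le5D$, then $Y'\le5\rho(g(u))\le25D$.

Suppose instead that $\rho(v)>5D$. Since $\rho(a(u))\le D$, the failure to capture $a(u)$ implies $d(a(u),v)>\lambda\rho(v)$. Applying Lemma 5 to $a(u)$ and to $u$, we obtain

$$\lambda\rho(v)-D<d(j,v)\le\lambda\rho(v)+4D. \tag{5}$$

In particular, $v$ belongs to the set
$$V=\{\text{hubs }v:\ \rho(v)>5D,\ \ d(j,v)\le3\rho(v)-D\},$$
which does not depend on $\lambda$.

Let $v_1$ have the smallest radius in $V$. By Lemma 5, the hub $v_1$ guards $u$, whichever node $u$ turns out to be. So in the present case $Y'\le5\rho(g(u))\le5\rho(v_1)$.

For a fixed $v\in V$, event (5) has probability at most $5D/\rho(v)$. By Lemma 1(a), consecutive radii in $V$ differ by a factor of at least 4. The present case therefore contributes at most
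$$5\rho(v_1)\sum_{v\in V}\frac{5D}{\rho(v)}\le\frac{100}{3}D$$
to $\mathbb E\,Y'$. Thus $\mathbb E\,Y'\le25D+\frac{100}3D\le60D$. $\square$

Set $\beta=256$. A radius system *fits* $h$ if, for all $x$, we have $h(B(x,\rho_\ell(x)))\le\beta^{-\ell}$ for $\ell<L$ and $h(B(x,\rho_L(x)))=0$.

**Corollary 1.** *If the radius system fits $h$, then for every $j\in\mathcal C$,*
$$\mathbb E\,\overline\Psi_T(j,h)\le2^{29}\sum_{\ell=1}^L\beta^{-\ell}\rho_\ell(j).$$

*Proof.* The last term of $\overline\Psi_T$ vanishes. By Lemma 6, the rest has expectation at most $9000\beta\sum_{\ell=1}^L\beta^{-\ell}D_\ell$. Since $D_\ell=112\sum_{i\le\ell}113^{\ell-i}\rho_i(j)$ and $113/\beta<1/2$,
$$\sum_{\ell=1}^L\beta^{-\ell}D_\ell\le224\sum_{\ell=1}^L\beta^{-\ell}\rho_\ell(j).$$
Finally, $9000\cdot256\cdot224<2^{29}$. $\square$

Now scale a given requirement so that $h\le1$ on all balls. For $\ell\ge0$ define
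$$\rho^h_\ell(x)=\min\{t\ge0:\ h(B(x,t))\le\beta^{-\ell}\}.$$
These functions start from $\rho^h_0=0$ and are nondecreasing in $\ell$. They are 1-Lipschitz because $B(x,t)\subseteq B(y,t+d(x,y))$.

If $t<\rho^h_\ell(x)$, then $h(B(x,t))>\beta^{-\ell}$. So for a fixed $t$, the sum of $\beta^{-\ell}$ over all such $\ell$ is at most $2h(B(x,t))$. Integrating over $t$ yields

$$\sum_{\ell\ge1}\beta^{-\ell}\rho^h_\ell(x)\le2\,c_d(x,h). \tag{6}$$

Let $L\ge1$ be the least integer for which $\beta^{-L}$ is below every positive value of $h$ on a ball. Then $L$ is polynomial in the encoding length of these values, and $\rho^h_0,\dots,\rho^h_L$ fits $h$. Run Algorithm 1 with $\mathcal C=X$. Lemmas 2 and 4, Corollary 1 and (6) prove our first theorem.

**Theorem 1.** *For every finite metric $(X,d)$ and every requirement $h$, there is a random dominating tree $T$ such that*
$$\forall x\in X:\quad\mathbb E\,c_T(x,h)\le2^{30}\,c_d(x,h).$$
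*In particular, (1) holds with an absolute constant for every law on nonempty sets $S$. Given the values of $h$ on balls, the distribution of $T$ can be listed in polynomial time.*

### 2.3 One Distribution for All Requirements

We next remove the dependence on $h$. Along the way we secure a property needed in Section 2.4. Call a rooted tree *$M$-thin* if, on every upward path and for every $\delta>0$, the edges of length at most $\delta$ have total length at most $M\delta$.

Write $\Psi_T(h)=\sum_jw_j\Psi_T(j,h)$, and define $\overline\Psi_T(h)$ in the same way. From now on, $\gamma=2^{32}$.

**Lemma 7.** *Given the values of a requirement $h$ on balls, one can find in polynomial time an output $T$ of Algorithm 1 that is $(\lceil\log_2n\rceil+67)$-thin and satisfies $\overline\Psi_T(h)\le\gamma\,\mathrm{cost}_d(h)$. The encoding length of the weighted tree is bounded by a polynomial in that of $d$, independently of $h$.*

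*Proof.* Scale $h$ as above and put $k=\lceil\log_2n\rceil+1$. Define $s_\ell=0$ for $\ell\le0$, and
$$s_\ell=\max\Big\{2s_{\ell-1},\ \max_{j\in\mathcal C}\rho^h_\ell(j)\Big\}\quad(\ell\ge1),\qquad \rho_\ell(x)=\max\{\rho^h_\ell(x),\,s_{\ell-k}\}.$$
Let $L\ge1$ be the first level at which $h(B(x,\rho_L(x)))=0$ for all $x$. This is a radius system that fits $h$, and

$$\forall j\in\mathcal C:\quad s_{\ell-k}\le\rho_\ell(j)\le s_\ell. \tag{7}$$

*Cost.* We have $s_\ell\le\sum_{j\in\mathcal C}\sum_{i\le\ell}2^{\ell-i}\rho^h_i(j)$. With (6) and $w_j\ge1$, this gives $\sum_\ell\beta^{-\ell}s_\ell\le4\,\mathrm{cost}_d(h)$. Therefore
$$\sum_jw_j\sum_{\ell=1}^L\beta^{-\ell}\rho_\ell(j)\le(2+4n\beta^{-k})\,\mathrm{cost}_d(h)\le6\,\mathrm{cost}_d(h).$$
By Corollary 1, some tree in the list of Lemma 2 has the required value of $\overline\Psi_T(h)$.

*Thinness.* Consider an edge from a hub $u$ to a hub $y$. Either $y=a(u)$ or $y$ guards $u$. In both cases (2), (7) and Lemma 1(b) give
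$$s_{\ell(y)-k}\le\mathrm{len}(u,y)\le32s_{\ell(y)}.$$
Among such edges of length at most $\delta$ on an upward path, let $\ell^*$ be the highest level of an upper end. Then $s_{\ell^*-k}\le\delta$. The edges ending at levels up to $\ell^*-k$ have total length at most $64s_{\ell^*-k}\le64\delta$, and there are at most $k$ others. The terminal edge and the root edge add at most $2\delta$. So $T$ is $(k+66)$-thin.

*Size.* For $1\le\ell<L$ we have $s_{\ell-k}<\Delta$, since otherwise all balls at level $\ell$ would equal $X$. Hence every radius used is at most $2\Delta$ and has the form $2^i d(x,y)$ with an integer $i\ge0$. There are polynomially many such numbers, each of polynomial length. Step 1 never keeps two hubs with the same center and radius. The size bound follows. $\square$

We use the following standard fact (Grötschel et al. 1988, Chapter 6). Consider a linear system whose inequalities each have encoding length at most $\varphi$. Suppose that for every rational point a violated inequality can be found in polynomial time. Then the ellipsoid method finds an infeasible subsystem in time polynomial in $\varphi$ and the dimension.

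**Theorem 2.** *Given $(X,d)$ and the client weights, one can list in deterministic polynomial time a distribution over dominating trees such that every requirement $h$ satisfies*
$$\mathbb E\,\mathrm{cost}_T(h)\le\mathbb E\,\Psi_T(h)\le\gamma\,\mathrm{cost}_d(h).$$
*All the trees are $(\lceil\log_2n\rceil+67)$-thin.*

*Proof.* Let $\mathcal B$ be the family of the at most $N^2$ distinct balls of $(X,d)$, and let
$$Z=\{z\in\mathbb R^{\mathcal B}:\ z_X=0,\ \ z_B\ge z_{B'}\text{ whenever }B\subseteq B'\}.$$
Every requirement restricts to a vector in $Z$. Conversely, each $z\in Z$ extends to a requirement by setting $h(A)=\min_{B\subseteq A}z_B$ for $A\neq\emptyset$ and $h(\emptyset)=\max_Bz_B$.

Both $\mathrm{cost}_d(h)$ and $\overline\Psi_T(h)$ are explicit linear functions of this restriction. Write them as $\langle\pi,z\rangle$ and $\langle\kappa_T,z\rangle$. Consider the system

$$z\in Z,\qquad\langle\kappa_T-\gamma\pi,\ z\rangle\ge1\quad\text{for every tree $T$ that Lemma 7 can return.} \tag{8}$$

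Its inequalities have polynomial encoding length. A point outside $Z$ violates one of the listed constraints of $Z$. For a rational point in $Z$, Lemma 7 supplies a violated tree constraint. The ellipsoid method thus finds polynomially many trees $T_1,\dots,T_m$ for which (8) is already infeasible.

Write $Z=\{z:Gz\ge0\}$. By Farkas' lemma there are $y\ge0$ and a probability vector $\mu$ with
$$G^{\mathsf T}y+\sum_{t=1}^m\mu_t(\kappa_{T_t}-\gamma\pi)=0,$$
and linear programming finds them. For every $z\in Z$, this identity gives $\sum_t\mu_t\langle\kappa_{T_t},z\rangle\le\gamma\langle\pi,z\rangle$.

Choose $T_t$ with probability $\mu_t$. Lemma 4 holds for every requirement, regardless of the one from which a tree was built, so the theorem follows. $\square$

### 2.4 The Ultrametric Bound

An ultrametric $U$ on $X$ satisfies $U(x,z)\le\max\{U(x,y),U(y,z)\}$. It describes a hierarchy of clusters in which a client searches successively larger clusters until its requirement is met. We now determine the price of insisting on this structure.

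**Lemma 8.** *For every $M$-thin dominating tree $T$ with $M\ge2$, there is a random ultrametric $U\ge d_T$ on $X$ such that, for all $x$ and $h$,*
$$\mathbb E\,c_U(x,h)\le16(\log_2M+2)\,c_T(x,h).$$

*Proof.* Draw $\tau\in[0,1)$ uniformly, and let $R$ range over the integer powers of two. Call an edge *$R$-long* if its length exceeds $R/M$. Let $\phi_R(u)$ be the total length of the $R$-long edges between $u$ and the root. The edge from $u$ to its parent $y$ is *$R$-cut* if $(\phi_R(y),\phi_R(u)]$ meets $R(\tau+\mathbb Z)$.

An edge of length $e>0$ is $R$-cut for every $R\le e$ and for no $R\ge Me$. Label it with the largest $R$ at which it is cut, and label edges of length zero with 0. Let $U(x,y)$ be eight times the largest label on the path from $x$ to $y$. This is an ultrametric.

If that largest label is $R$, then no edge of the path is $2R$-cut. On each of its two upward halves, the $2R$-long edges therefore have total length at most $2R$. By thinness, so do the remaining edges. Hence $d_T(x,y)\le8R=U(x,y)$.

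Fix $x$, and let $H(t)$ be the maximum of $U(x,y)$ over $y\in B_T(x,t)$. The paths from $x$ to these points use edges of length at most $t$, and along them $\phi_R$ stays within $t$ of $\phi_R(x)$. So the probability that any of these edges is $R$-cut is at most $2t/R$, and it is zero for $R\ge Mt$. Thus
$$\mathbb E\,H(t)\le8\Big(\sum_{R\le t}R+\sum_{t<R<Mt}2t\Big)\le16(\log_2M+2)\,t.$$

Put $t_s=\min\{t\ge0:h(B_T(x,t))\le s\}$. Then $c_T(x,h)=\int_0^\infty t_s\,ds$. Since $B_T(x,t)\subseteq B_U(x,H(t))$, we also have $c_U(x,h)\le\int_0^\infty H(t_s)\,ds$. Taking expectations completes the proof. $\square$

**Lemma 9.** *Let $X=\{1,\dots,N\}$ carry the line metric, where $N\ge2$ is a power of two, and let $S_x=\{x+1,\dots,N\}$. Every ultrametric $U\ge d$ satisfies*
$$\sum_{x<N}U(x,S_x)\ge\tfrac14N\log_2N.$$

*Proof.* For an integer $0\le t<\log_2N$, the relation $U(x,y)<2^t$ is an equivalence whose classes have at most $2^t$ points. So at least $N/2^t-1\ge N/2^{t+1}$ points $x<N$ are the largest of their class. Each of them has $U(x,S_x)\ge2^t$.

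Every $a\ge0$ satisfies $a\ge\sum_{t\ge0:\,2^t\le a}2^{t-1}$. Hence each value of $t$ contributes at least $N/4$ to the sum. $\square$

**Theorem 3.** *Every instance with $n\ge20$ clients has a random dominating ultrametric $U$ such that*
$$\mathbb E\,\mathrm{cost}_U(h)\le O(\log\log n)\,\mathrm{cost}_d(h)$$
*for every requirement $h$. For each such $n$, some instance on the line needs the factor $\Omega(\log\log n)$, even for the requirements $h_S$ alone.*

*Proof.* For the upper bound, apply Lemma 8 to the trees of Theorem 2.

For the lower bound, let $N$ be the largest power of two with $\sum_{x=1}^N4^x\le n$, so that $N=\Theta(\log n)$. On the line of Lemma 9, place $4^x$ clients at each point $x$ and all remaining clients at $N$. For $x<N$,
$$\mathrm{cost}_d(h_{S_x})=\sum_{y\le x}4^y(x+1-y)<2\cdot4^x,\qquad \mathrm{cost}_U(h_{S_x})\ge4^x\,U(x,S_x).$$
A factor $\alpha$ therefore forces $\mathbb E\,U(x,S_x)\le2\alpha$ for all $x<N$. Lemma 9 gives $\alpha\ge\frac18\log_2N$. $\square$

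**Remark 2.** *On the same line, let $S=S_x$ with probability proportional to $4^{-x}$, for $x<N$. The same calculation shows that ultrametrics need the factor $\Omega(\log N)$ in (1). Thus they admit no asymptotic improvement over (Fakcharoenphol et al. 2004) in the setting of Theorem 1.*

## 3 Discussions

The tree of Theorem 2 can be chosen before any facility is placed or fails. This gives a compact failover structure.

**Corollary 2.** *For any metric and fixed client weights, there is a randomized structure of $O(N)$ words that handles a failure, a recovery or a client's request for a live facility in $O(\log N)$ time. For any sequence of nonempty live sets chosen independently of its randomness, the expected total connection cost at each time is within a constant factor of optimal.*

*Proof.* Sample $T$ from Theorem 2. By (Gupta 2001), there is a tree $T'$ on $X$ alone with $d_T\le d_{T'}\le8d_T$. Top trees (Alstrup et al. 2005) support marking, unmarking and nearest-marked-node queries on $T'$ in logarithmic time and linear space. Mark the live set $S$. The facility returned to $j$ is at distance at most $8d_T(j,S)$, and Theorem 2 applies to $h_S$. $\square$

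Our second by-product concerns allocation under correlated failures. Each site must choose one of a listed set of options, such as staying closed or opening several facilities of some grade. An option has a nonnegative opening cost and a nonnegative size, and the total size must respect a budget.

One of $J$ hidden states is then drawn from a given distribution. Conditional on this state, the numbers of live facilities at the sites are independent, with distributions specified for each option and state. Each client pays the sum of its distances to the $r$ nearest live facilities. Each distance is truncated at a common penalty $P$, which is also paid for each missing facility. The goal is to minimize the opening cost plus the expected connection cost.

This model includes site-dependent failure probabilities, a fixed number of shared-risk groups, and $k$-median or knapsack constraints.

**Theorem 4.** *For fixed $J$ and $r$, this problem has a deterministic polynomial-time $2\gamma$-approximation that respects the budget exactly.*

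*Proof.* Truncate the metric and add an emergency point with $r$ permanently live facilities. Give every other point that is not a site a single empty option. A solution then has connection cost $\mathrm{cost}_d(h)$, where $h(A)=\mathbb E\,(r-\mathrm{live}(A))^+$.

Fix a tree $T$ from Theorem 2. The function $\Psi_T(h)$ is a nonnegative combination of values $h(A)$ over a laminar family. Extend this family to a binary hierarchy on $X$. We approximately minimize the opening cost plus $\Psi_T(h)$ by dynamic programming with the standard trimming of states (Woeginger 2000).

A partial solution on a set $A$ of the hierarchy has $Jr+1$ coordinates. For each hidden state and each $0\le t<r$, one coordinate is the conditional probability of exactly $t$ live facilities in $A$. The last coordinate is the opening cost in $A$ plus the terms of $\Psi_T$ for sets contained in $A$.

When two sets merge, their probabilities are convolved and their last coordinates are added. We then add the term for $A$, which is a nonnegative linear function of the probabilities. Group the resulting solutions by rounding each coordinate to a power of $1+\eta$, where $\eta=1/(4N)$ and zero is treated separately. Retain one solution of least size in each group, with its exact coordinates. Nonzero coordinates have polynomially bounded logarithms, so there are polynomially many groups.

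By induction, every partial solution on $A$ is matched by a retained one of no greater size, whose coordinates are at most $(1+\eta)^{2|A|-1}$ times as large. Indeed, a merge at most adds the two exponents, and trimming adds one. At the top, the loss is below 2.

Do this for every listed tree and return the solution of least computed value. By Lemma 4 and domination, its true cost is at most that value. If an optimum has opening cost $F^*$ and requirement $h^*$, then this value is at most
$$2F^*+2\,\mathbb E\,\Psi_T(h^*)\le2F^*+2\gamma\,\mathrm{cost}_d(h^*).\qquad\square$$

Finally, the common requirement cannot be dropped from Theorem 2. If every client could have its own, we could give $h_{\{y\}}$ to one client $x$ and the zero requirement to all others. This would recover pairwise distortion and its logarithmic lower bound. We leave open whether a constant is possible for two requirement classes, what happens when the tree must be a subgraph of a given network, and how small the constant in (1) can be.

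## References

Abraham, I., Bartal, Y. & Neiman, O. (2007), Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion, *in* 'SODA', pp. 502–511.

Alstrup, S., Holm, J., de Lichtenberg, K. & Thorup, M. (2005), 'Maintaining information in fully dynamic trees with top trees', *ACM Trans. Algorithms* **1**(2), 243–264.

Bartal, Y. (1996), Probabilistic approximation of metric spaces and its algorithmic applications, *in* 'FOCS', pp. 184–193.

Byrka, J., Skowron, P. & Sornat, K. (2018), Proportional approval voting, harmonic k-median, and negative association, *in* 'ICALP'.

Calinescu, G., Karloff, H. & Rabani, Y. (2004), 'Approximation algorithms for the 0-extension problem', *SIAM J. Comput.* **34**(2), 358–372.

Charikar, M., Chekuri, C., Goel, A. & Guha, S. (1998a), Rounding via trees: deterministic approximation algorithms for group Steiner trees and k-median, *in* 'STOC', pp. 114–123.

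Charikar, M., Chekuri, C., Goel, A., Guha, S. & Plotkin, S. (1998b), Approximating a finite metric by a small number of tree metrics, *in* 'FOCS', pp. 379–388.

Cui, T., Ouyang, Y. & Shen, Z.-J. M. (2010), 'Reliable facility location design under the risk of disruptions', *Operations Research* **58**(4), 998–1011.

Deng, S. (2022), 'Constant approximation for fault-tolerant median problems via iterative rounding', arXiv:2205.04744.

Elkin, M., Filtser, A. & Neiman, O. (2017), 'Terminal embeddings', *Theoretical Computer Science* **697**, 1–36.

Fakcharoenphol, J., Rao, S. & Talwar, K. (2004), 'A tight bound on approximating arbitrary metrics by tree metrics', *J. Comput. Syst. Sci.* **69**(3), 485–497.

Grötschel, M., Lovász, L. & Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin.

Gupta, A. (2001), Steiner points in tree metrics don't (really) help, *in* 'SODA', pp. 220–227.

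Hajiaghayi, M. (2026), 'Logarithmic embeddings into probabilistic spanning trees for distances and capacities', arXiv:2611.05189.

Hajiaghayi, M., Hu, W., Li, J., Li, S. & Saha, B. (2014), A constant factor approximation algorithm for fault-tolerant k-median, *in* 'SODA'.

Kao, M.-J., Lee, D.-T. & Wagner, D. (2013), 'Approximating metrics by tree metrics of small distance-weighted average stretch', arXiv:1301.3252.

Khuller, S., Raghavachari, B. & Young, N. (1995), 'Balancing minimum spanning trees and shortest-path trees', *Algorithmica* **14**(4), 305–321.

Liao, K. & Shen, H. (2012), Approximating the reliable resource allocation problem using inverse dual fitting, *in* 'CATS'.

Shen, Z.-J. M., Zhan, R. L. & Zhang, J. (2011), 'The reliable facility location problem: formulations, heuristics, and approximation algorithms', *INFORMS J. Computing* **23**(3), 470–482.

Shmoys, D. B., Tardos, É. & Aardal, K. (1997), Approximation algorithms for facility location problems, *in* 'STOC', pp. 265–274.

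Snyder, L. V. & Daskin, M. S. (2005), 'Reliability models for facility location: the expected failure cost case', *Transportation Science* **39**(3), 400–416.

Swamy, C. & Shmoys, D. B. (2008), 'Fault-tolerant facility location', *ACM Trans. Algorithms* **4**(4), 1–27.

Woeginger, G. J. (2000), 'When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?', *INFORMS J. Computing* **12**(1), 57–74.
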